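# The Exponential Cost of Linear Realizability in Entropy-Regularized Discounted MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy-regularized policy optimization converges rapidly, from any initialization, in tabular discounted Markov decision processes (MDPs). In episodic problems, regularization also makes learning tractable under a very weak form of function approximation, in which only the optimal soft Q-function is linear in $d$ known features.

This paper shows that the second benefit is lost under discounting. Let $H$ be the effective horizon and $\tau\ge 0$ the regularization parameter. We prove that every algorithm with a generative model needs $\exp(\Omega(\min\{d,H,H/\tau\}))$ queries. The bound holds with two actions, known transitions and noiseless rewards, and for an error that is a constant fraction of $H$. Up to polynomial prefactors, we match the exponents $H$ and $H/\tau$ within a constant factor, and the exponent $d$ within a factor $\log H$. Soft policy iteration keeps its local quadratic convergence in this model, so the exponential cost lies entirely in reaching a neighborhood of the solution.

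## 1 Introduction

Natural policy gradient (NPG) methods and soft policy iteration (SPI) are usually run with an entropy bonus and a parameterized policy. The bonus is well understood when there is one parameter per state-action pair. This paper studies what it can achieve when there are far fewer parameters.

### 1.1 Background and motivation

Cen et al. (2022) proved two kinds of guarantees for entropy-regularized NPG in tabular discounted MDPs. The method converges linearly from any starting point, and its SPI form converges quadratically near the optimum. They named function approximation as a fundamental next step.

The natural assumption for that step is *realizability*: the optimal soft Q-function is linear in known features. The optimal policy is then exactly log-linear, and nothing is assumed about other policies.

Without regularization, realizability is insufficient when there are many actions (Weisz et al., 2021a, 2022). Regularization offers a way around this obstacle, because it makes the loss of a softmax policy quadratic in the error of its Q-function. Foster et al. (2025) obtained polynomial sample complexity for regularized episodic problems with resets. Discounted and episodic problems usually have comparable complexity, so one might expect a polynomial guarantee in the setting of Cen et al. as well.

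### 1.2 This paper

**Settings.** We consider a $\gamma$-discounted MDP with rewards in $[0,1]$, effective horizon $H=1/(1-\gamma)$ and regularization parameter $\tau\ge0$. The learner has a generative model and a $d$-dimensional feature map that realizes $Q_\tau^\star$.

**Our contributions.**

- **An exponential lower bound.** With only two actions, every algorithm needs $\exp(\Omega(\min\{d,H,H/\tau\}))$ queries (Theorem 1). This covers sample-based NPG with any critic, learning rate or temperature schedule.
- **Matching upper bounds.** For two actions and small constant relative accuracy, the minimax number of queries $N$ satisfies
$$
\min\{d,H,H/\tau\}\ \lesssim\ \log N\ \lesssim\ \min\{d\log H,\,H,\,H/\tau\}+\log(dH) \tag{1}
$$
whenever the left side exceeds an absolute constant (Theorems 1 and 2).
- **A separation between local and global convergence.** Polynomially many queries suffice from a warm start. In the episodic model they suffice without one (Theorem 3).

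**Comparisons with prior art.** To our knowledge, no superpolynomial lower bound was known for this regularized problem. The case $\tau=0$ also improves on earlier work, as Table 1 shows. Weisz et al. (2022) left open whether a linear $Q^\star$ is tractable with stochastic transitions and a constant number of actions. Theorem 1 gives a negative answer for discounted problems, with an exponent previously attained using exponentially many actions.

| paper | model | regularization | actions | queries |
|---|---|---|---|---|
| Weisz et al. (2021a) | episodic | none | exponentially many | $\exp\Omega(\min\{d,H\})$ |
| Weisz et al. (2022) | episodic | none | $\Theta(\min\{d^{1/4},H^{1/2}\})$ | $\exp\Omega(\min\{d^{1/4},H^{1/2}\})$ |
| Foster et al. (2025); Theorem 3 | episodic | $\tau>0$ | finitely many | polynomial |
| **this work** | discounted | any $\tau\ge0$ | $2$ | $\exp\Omega(\min\{d,H,H/\tau\})$ |

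*Table 1: Query complexity when only the optimal (soft) Q-function is linear.*

### 1.3 Other related works

Polynomial guarantees are available when the Q-functions of all policies are linear (Lattimore et al., 2020). Cayci et al. (2024) and Chen et al. (2026) analyze regularized policy gradient methods with function approximation, under conditions that involve non-optimal policies. Van der Laan and Kallus (2025) study local convergence of soft fitted Q-iteration without Bellman completeness.

In episodic problems, a constant number of actions is tractable if $V^\star$ is linear (Weisz et al., 2021b). A linear $Q^\star$ with an action gap is tractable with a generative model (Du et al., 2020), though not online (Wang et al., 2021). Discounting is also known to aggravate lower bounds for offline policy evaluation (Amortila et al., 2020).

Without features, regularized planning is studied by Grill et al. (2019) and Meunier et al. (2025), and tabular sample complexity by Liu (2026a). Our upper bound uses a power-law change of measure. Liu (2026b) proves coverage of this kind for the optimal regularized policy.

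### 1.4 Notation

We write $[n]=\{1,\dots,n\}$ and $z^+=\max\{z,0\}$. For $J\subseteq[n]$, the indicator vector of $J$ is $\mathbf 1_J$, and $v_J$ is the restriction of $v$ to $J$. The letters $c,C,c_i,C_i$ denote positive absolute constants. When $\tau=0$ we read $H/\tau$ as $\infty$.

## 2 Model and algorithms

### 2.1 Problem settings

**Markov decision processes.** An MDP $(\mathcal S,\mathcal A,P,r,\gamma)$ has a countable state space, a finite action space with $|\mathcal A|\ge2$, and rewards in $[0,1]$. We assume $\gamma\ge1/2$. A query at any pair $(s,a)$ returns a sample from $P(\cdot|s,a)$ and a reward in $[0,1]$ with mean $r(s,a)$.

**Regularized value functions.** With $\pi_{\rm u}$ the uniform policy, let
$$
V_\tau^\pi(s)=\mathbb E\sum_{t\ge0}\gamma^t\Big(r(s_t,a_t)-\tau\,\mathsf{KL}\big(\pi(\cdot|s_t)\,\|\,\pi_{\rm u}\big)\Big),\qquad Q^\pi_\tau=r+\gamma PV_\tau^\pi ,
$$
where the trajectory starts at $s$. This differs from the entropy-regularized value by the constant $\tau H\log|\mathcal A|$. The normalization gives $0\le Q^\star_\tau\le H$, and changing it costs at most one constant feature. Define
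$$
\mathsf{sm}_\tau(q)=\tau\log\Big(\frac1{|\mathcal A|}\sum_a e^{q_a/\tau}\Big),\qquad \mathsf{sm}_0(q)=\max_a q_a .
$$

For bounded $f:\mathcal S\times\mathcal A\to\mathbb R$, let $V_f(s)=\mathsf{sm}_\tau(f(s,\cdot))$. Let $\pi_f\propto e^{f/\tau}$, with $\pi_f$ greedy when $\tau=0$. The Bellman residual of $f$ is $e_f=f-r-\gamma PV_f$. By contraction, $Q_\tau^\star$ is the only bounded function with zero residual.

We use two standard facts, proved in Appendix A. With $\Delta=\|f-Q_\tau^\star\|_\infty$,
$$
\langle\pi_\tau^\star,f-Q^\star_\tau\rangle\le V_f-V^\star_\tau\le\langle\pi_f,f-Q_\tau^\star\rangle\quad\text{at every state}, \tag{2}
$$
$$
0\le Q_\tau^\star-Q_\tau^{\pi_f}\le H\min\{2\Delta,\ \Delta^2/(2\tau)\}. \tag{3}
$$

**Linear realizability.** The learner knows a bounded map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ such that $Q_\tau^\star=\langle\phi,\theta^\star\rangle$ for an unknown $\theta^\star$. The basic task is to estimate $Q_\tau^\star(s_0,a_0)$ at a given pair, within $\epsilon$ and with probability at least $2/3$.

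### 2.2 Algorithms

We may assume that the features span $\mathbb R^d$. Choose pairs $z_1,\dots,z_d$ whose feature determinant is, in absolute value, at least half of its supremum. These form an approximate barycentric spanner (Awerbuch and Kleinberg, 2008), and Cramer's rule gives
$$
\|\langle\phi,\theta\rangle\|_\infty\le2d\max_i|\langle\phi(z_i),\theta\rangle|\quad\text{for all }\theta. \tag{4}
$$

**Algorithm 1 (SPI with linear interpolation).** Given $f^{(t)}$, use rollouts to estimate the soft Q-function of $\pi_{f^{(t)}}$ at $z_1,\dots,z_d$ within $\epsilon/(4d)$. Let $f^{(t+1)}$ be the linear function that takes these estimated values.

Next, let $\mathcal F_\eta$ be a maximal $\eta$-separated set, in the supremum norm, of linear functions with values in $[0,H]$. It contains a function within $\eta$ of $Q_\tau^\star$. A volume comparison gives $|\mathcal F_\eta|\le(3H/\eta)^d$ for $\eta\le H$.

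**Algorithm 2 (residual elimination, with parameters $\eta,\zeta$).**

1. Draw $\lceil\zeta^{-1}\log(10|\mathcal F_\eta|)\rceil$ pairs from the discounted visitation distribution of $\pi_{\rm u}$ started at $(s_0,a_0)$.
2. At each drawn pair, estimate $e_f$ within $\eta$, simultaneously for all $f\in\mathcal F_\eta$.
3. Return $f(s_0,a_0)$ for any $f$ whose estimated residuals all have magnitude at most $3\eta$.

### 2.3 A warm-up example: a single decision

The following calculation motivates the construction and is not used in the proofs. Let $\tau=0$ and let the unknown parameter be $x\in\{0,1\}^n$. Fix $I\subseteq[n]$ and put $M(x)=\sum_{i\in I}x_i$.

Nature draws a standard Gaussian vector $\xi$ supported on $I$ and offers two actions, worth $f(x)+g\langle\xi,x\rangle$ and $f(x)$. Since $x_i^2=x_i$, the expected value of the better action is
$$
f(x)+g\sqrt{M(x)/(2\pi)}.
$$
On the range $M\le m$, the second term has slope at least of order $g/\sqrt m$. If this term were linear, the successors could have coefficients on $I$ that are smaller than their predecessor's by that amount. The noise $g\xi$ typically moves the average coefficient by only $g/\sqrt{|I|}$.

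When $m\ll|I|$, both successors can therefore be smaller than their predecessor. This offsets the expansion by $1/\gamma$ that discounting requires. The Bellman equation would then reveal $x$ only on the rare event $M(x)>m$.

## 3 Main results

### 3.1 An exponential lower bound

**Theorem 1 (Lower bound).** *There are constants $c,C>0$ with the following property. Suppose that $\tau\ge0$ and $\min\{d,H,H/\tau\}\ge C$. Then there is a finite family of two-action MDPs with deterministic rewards in $[0,1]$, sharing their transitions and a feature map with $\|\phi\|_2\le1$, such that:*

1. *In every member, $Q_\tau^\star=\langle\phi,\theta^\star\rangle$ for some $\theta^\star\in\mathbb R^d$ with $\|\theta^\star\|_2\le CH$.*
2. *For a fixed pair $(s_0,a_0)$, any algorithm that estimates $Q_\tau^\star(s_0,a_0)$ within $cH$, with probability $2/3$ in every member, makes at least*
$$
\exp\big(c\min\{d,H,H/\tau\}\big)
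$$
*queries in the worst case. The same holds for returning a policy $\pi$ with $V_\tau^\star(s_0)-V_\tau^\pi(s_0)\le cH$.*

Two consequences concern the role of regularization.

- **Fixed temperatures do not help.** The exponent is the same for every $\tau\in[0,1]$.
- **A warm start must be accurate on the scale of $\tau$.** Multiply the rewards and the temperature by $\Delta/H$, where $\Delta\le H$. The Q-function of the uniform policy is then within $\Delta$ of optimal. In terms of the new temperature, reducing this error to $c\Delta$ takes $\exp(c\min\{d,H,\Delta/\tau\})$ queries.

The construction also gives two unregularized results, proved in Appendix C.

**Corollary 1.** *Let $\tau=0$ and $|\mathcal A|=2$, and let $d,H$ exceed an absolute constant.*

1. *In the discounted model, $\exp(\Omega(\min\{d,H^{2/3}\}))$ queries are needed for accuracy $cH$, even if every nonzero action gap is at least $1$.*
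2. *In the episodic model with $H$ stages and random rewards, $\exp(\Omega(\min\{d,\sqrt H\}))$ queries are needed for accuracy $1$.*

### 3.2 Matching upper bounds

**Theorem 2 (Upper bound).** *Under linear realizability, for $0<\epsilon\le H$, the value $Q_\tau^\star(s_0,a_0)$ can be estimated within $\epsilon$, with probability $2/3$, using at most*
$$
\mathrm{poly}(d,H,1/\epsilon)\cdot\exp\Big(C\min\Big\{d\log\frac{2H^2}{\epsilon},\ \ H\log|\mathcal A|\,\log\frac{2H}\epsilon,\ \ \Big(1+\frac H\tau\Big)\log\frac{2H}\epsilon\Big\}\Big)
$$
*queries.*

Taking $|\mathcal A|=2$ and $\epsilon=cH$ gives (1). In particular, suppose that $H\le d\le H^{O(1)}$. Then this accuracy is attainable with polynomially many queries if and only if $\tau=\Omega(H/\log H)$.

### 3.3 Quadratic convergence from a warm start

**Theorem 3 (Local convergence).** *Assume linear realizability and $0<\tau\le H$. Let $\Delta_0=\tau/(dH)$ and $0<\epsilon\le\Delta_0/4$. If $\|f^{(0)}-Q_\tau^\star\|_\infty\le\Delta_0/4$, then, as long as its rollout estimates have the stated accuracy, Algorithm 1 satisfies*
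$$
\|f^{(t)}-Q_\tau^\star\|_\infty\le\max\big\{\epsilon,\ (\Delta_0/2)\,2^{-2^t}\big\}.
$$
*It reaches accuracy $\epsilon$ with probability $2/3$ using $\mathrm{poly}(d,H,1/\epsilon)$ queries. In an episodic MDP with $H$ stages and a linear optimal soft Q-function at every stage, the same query bound holds without a warm start.*

The episodic statement is a generative-model version of the result of Foster et al. (2025). We prove it here to make the separation self-contained. At $\tau=1$ and $d=H$, the episodic problem has polynomial sample complexity, while the discounted problem has sample complexity $\exp(\Theta(H))$ at accuracy $cH$.

## 4 Analysis

### 4.1 Main pillars for the lower bound

The lower bound rests on three lemmas, proved in Appendix B.

**The hidden parameters.** We need sparse Boolean vectors that rarely concentrate on a given set of coordinates, and whose span contains no nearly sparse vector.

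**Lemma 1 (Parameter set).** *For every $\rho\in(0,1)$ there is $\alpha\in(0,1)$ such that, for all large even $n$, some $\mathcal X\subseteq\{0,1\}^n$ has the following properties.*

1. *All its elements have the same number $k\ge\alpha n$ of ones. It is the union of nonempty sets $\mathcal X_+,\mathcal X_-$ of equal size, supported on the first and second half of $[n]$ respectively.*
2. *For uniform $x\in\mathcal X$ and every $J\subseteq[n]$, we have $\mathbb P(x_i=1\text{ for all }i\in J)\le\rho^{|J|}$.*
3. *If $v\in\mathrm{span}\,\mathcal X$ and $|J|\le\alpha n$, then $\|v_J\|_1\le\|v\|_1/4$.*

**An exactly linear decision.** The next lemma makes the warm-up example exact at every temperature up to $1$. Fix $\sigma=1000$.

**Lemma 2 (Linearization).** *Let $\tau\in[0,1]$, and let $m\ge2$ and $K\ge1$ be integers. Let $I\subseteq[n]$ have size $Km$, and put $g=m^{-1/2}$ and $M(x)=\langle\mathbf 1_I,x\rangle$. There is a random affine function $Y$ on $\{0,1\}^n$ that has one of two types:*

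- *Type A: $Y(x)=g\langle\xi,x\rangle+b$, where $|b|\le\sigma$ and, given the type, $\xi$ is a uniform sign vector on $I$ and zero elsewhere.*
- *Type B: $Y(x)=20(j-M(x))$ for an integer $1\le j<m$.*

*Moreover, for some $\beta\in[g^2/(3\sigma),g^2]$ and $\beta_0\in\mathbb R$,*
$$
\mathbb E\,\mathsf{sm}_\tau(Y(x),0)=\beta_0+\beta M(x)\qquad\text{whenever }M(x)\le m. \tag{5}
$$
*For every $x$, the two sides of (5) differ by at most $2K$, and $\mathbb E|Y(x)|\le\sigma+2K$.*

**A seminorm on affine functions.** Take $\mathcal X$ and $\alpha$ from Lemma 1. Call $u\in\mathbb R^n$ a *slope* of an affine function $f:\mathcal X\to\mathbb R$ if $f(x)-\langle u,x\rangle$ is constant on $\mathcal X$. Define
$$
\|f\|_\star=\min_{u\text{ slope of }f}\max\Big\{\|u\|_\infty,\ \frac{3\|u\|_2}{\sqrt{\alpha n}}\Big\}.
$$

**Lemma 3 (Geometry of slopes).** *Let $U>0$, $R=U\sqrt{\alpha n}/3$ and $\alpha'=\alpha/(2\log_2(288/\alpha))$.*

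1. *Suppose that $\|f\|_\star\le U$. Let $u$ minimize $\|u\|_2$ among the slopes of $f$ in $[-U,U]^n$. If $\|u\|_2\ge R/2$, then for some $\lambda\ge\alpha U/288$, at least $\alpha'n$ coordinates satisfy $\lambda\le u_i\le\min\{2\lambda,U/2\}$.*
2. *If $f$ has a slope $u\in[-U,U]^n$ with $\|u\|_2\le(1-t)R$, where $t\in[0,1]$, then $\|f\|_\star\le(1-t\sqrt\alpha/16)U$.*

### 4.2 Analysis of the lower bound

Fix the constants in the following order. Let $K=(12\sigma)^2$ and $\rho=1/(e^2K)$. Take $\alpha$ from Lemma 1, and let $U=8640\sigma/\alpha$. For large even $n$, put
$$
m=\lfloor\alpha'n/K\rfloor,\qquad R=U\sqrt{\alpha n}/3,\qquad \delta=\frac{\sqrt\alpha}{32R^2}=\frac{c_1}{n}.
$$

**Step 1: decomposing a function into smaller ones.**

**Proposition 1.** *Let $\tau\in[0,1]$ and $\|f\|_\star\le U$. There is a finitely supported random pair $(f_1,f_2)$ of affine functions on $\mathcal X$ such that:*

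1. *We always have $\|f_1\|_\star,\|f_2\|_\star\le(1-\delta)U$.*
2. *The function $f-\mathbb E\,\mathsf{sm}_\tau(f_1,f_2)$ takes a single value on all but an $e^{-m}$ fraction of $\mathcal X$. It is within $C_1$ of that value everywhere.*
3. *For every $x$, we always have $|f_1(x)-f_2(x)|\le C_1n$, and also $\mathbb E|f_1(x)-f_2(x)|\le C_1$.*

*Proof.* Let $u$ be the slope in Lemma 3(1), so that $\|u\|_2\le R$. If $\|u\|_2<R/2$, take $f_1=f_2=f$ and apply Lemma 3(2).

Otherwise, Lemma 3(1) gives a set $I$ of size $Km$ and a number $\lambda\ge30\sigma$ with $\lambda\le u_i\le\min\{2\lambda,U/2\}$ on $I$. Draw $Y$ from Lemma 2, and define
$$
\omega=\frac{g\,|\langle u,\xi\rangle|}{\langle u,\mathbf 1_I\rangle}\ \text{ for type A},\qquad \omega=0\ \text{ for type B}.
$$
Then $0\le\omega\le g$, and
$$
\mathbb E\omega\le\frac{g\|u_I\|_2}{\|u_I\|_1}\le\frac{2g}{\sqrt{Km}}=\frac{g^2}{6\sigma}.
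$$
Hence $\beta'=\beta-\mathbb E\omega$ lies in $[g^2/(6\sigma),g^2]$. Set
$$
f_2=f-(\beta'+\omega)M,\qquad f_1=f_2+Y .
$$

This choice gives
$$
\mathbb E\,\mathsf{sm}_\tau(f_1,f_2)=f-\beta M+\mathbb E\,\mathsf{sm}_\tau(Y,0).
$$
By Lemma 1(2), $\mathbb P(M(x)>m)\le\binom{Km}{m}\rho^m\le(eK\rho)^m=e^{-m}$. Claims 2 and 3 now follow from Lemma 2.

For claim 1, each of $f_1,f_2$ has a slope $u+z$ with $z$ supported on $I$. There are two cases.

- For type A, $z$ is $-(\beta'+\omega)\mathbf 1_I$ or $g\xi-(\beta'+\omega)\mathbf 1_I$. Thus $\|z\|_\infty\le3g$ and $\|z\|_2^2\le9K$. The choice of $\omega$ gives $\langle u,z\rangle\le-\beta'\lambda Km\le-5K$.
- For type B, $z=-t\mathbf 1_I$ with $\beta'\le t\le21\le\lambda$. Thus $2\langle u,z\rangle+\|z\|_2^2\le-t\lambda Km\le-5K$.

In both cases $\|u+z\|_2^2\le R^2-1$. Also $u+z\in[-U,U]^n$, since $|u_i|\le U/2$ on $I$ and $\|z\|_\infty\le21$. Lemma 3(2) with $t=1/(2R^2)$ proves claim 1.

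The three claims involve finitely many expectations. By Carathéodory's theorem, we may replace the law of $(f_1,f_2)$ by a finitely supported one. ∎

**Step 2: controlling the constant terms.** Write $\bar f$ for the average of $f$ over $\mathcal X$, and let
$$
\mathcal Q=\{f\text{ affine}:\ \|f\|_\star\le(1-\delta)U,\ \ |\bar f|\le C_1n\}.
$$
For $f\in\mathcal Q$, apply Proposition 1 to $f/(1-\delta)$. Add a common constant to the two functions in each resulting pair, so that
$$
\max\{\bar f_1,\bar f_2\}=\bar f\ \text{ if }\bar f\ge0,\qquad \min\{\bar f_1,\bar f_2\}=\bar f\ \text{ otherwise}.
$$
This preserves all three claims. By claims 1 and 3, both functions belong to $\mathcal Q$. Let $\mu_f$ be the law of the shifted pair, and define
$$
D_f=\frac f{1-\delta}-\mathbb E_{\mu_f}\,\mathsf{sm}_\tau(f_1,f_2).
$$

The value $\mathsf{sm}_\tau(f_1,f_2)$ lies between $f_1$ and $f_2$, and one of these has average $\bar f$. Claim 3 therefore gives $|\bar D_f|\le2\delta C_1n+C_1$. Together with claim 2, this yields
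$$
\|D_f\|_\infty\le C_2,\quad\text{and $D_f$ is constant on all but an $e^{-m}$ fraction of }\mathcal X. \tag{6}
$$
The constant $C_2$ is the same for all temperatures in $[0,1]$.

**Step 3: constructing the MDPs.** Now let $\tau\ge0$ be arbitrary, and put
$$
\kappa=\frac{\delta H}{2C_2},\qquad p=\frac{1-\delta}{\gamma\delta H}.
$$
Take $n$ to be the largest even integer not exceeding $c_0\min\{d,H,H/\tau\}$. For small enough $c_0$, we have $n+1\le d$, $p\le1$ and $\kappa\ge\tau$. Carry out Step 2 at temperature $\tau/\kappa$.

Let $f_0(x)=\sum_{i\le n/2}x_i-\sum_{i>n/2}x_i$, which equals $\pm k$ on $\mathcal X_\pm$. Since $\bar f_0=0$ and $\|f_0\|_\star\le3/\sqrt\alpha$, both $f_0$ and $-f_0$ belong to $\mathcal Q$.

A state is a pair in $\mathcal Q^2$, and the initial state is $s_0=(f_0,-f_0)$. Suppose that action $a\in\{1,2\}$ is taken in state $s=(f_1,f_2)$, and write $f=f_a$. With probability $1-p$ the next state is $(f,f)$, and with probability $p$ it is drawn from $\mu_f$. We keep only the countably many states reachable from $s_0$.

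For $x\in\mathcal X$, define
$$
r_x(s,a)=\frac12+\kappa\gamma p\,D_f(x),\qquad Q_x(s,a)=\frac H2+\kappa f(x).
$$
Since $\kappa\gamma pC_2\le1/2$, the rewards lie in $[0,1]$. Using $1-\gamma(1-p)=\gamma p/(1-\delta)$, we obtain
$$
(Q_x-\gamma PV_{Q_x})(s,a)=\frac12+\kappa\gamma p\Big(\frac{f(x)}{1-\delta}-\mathbb E_{\mu_f}\,\mathsf{sm}_{\tau/\kappa}\big(f_1(x),f_2(x)\big)\Big)=r_x(s,a).
$$
Thus $Q_x$ is bounded and has zero residual. It is therefore the optimal soft Q-function for the reward $r_x$.

To exhibit the features, write $f(x)=u_0+\langle u,x\rangle$ with $\|u\|_\infty\le U$ and $|u_0|=O(n)$. Set
$$
\phi(s,a)=\Big(\frac12+\frac{\kappa u_0}H,\ \frac u{\sqrt n}\Big),\qquad\theta_x=\big(H,\ \kappa\sqrt n\,x\big).
$$
Then $Q_x=\langle\phi,\theta_x\rangle$, with $\|\phi\|_2=O(1)$ and $\|\theta_x\|_2=O(H)$. Rescaling and padding with zeros proves part 1 of Theorem 1.

**Step 4: indistinguishability.** Only the rewards depend on $x$. By (6), there is a function $r^\circ$ such that, at each pair $(s,a)$, we have $r_x(s,a)=r^\circ(s,a)$ for all but an $e^{-m}$ fraction of $x$.

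Consider an algorithm with at most $N$ queries. Fix its randomness and that of the transitions, and run it on $r^\circ$. For all but an $Ne^{-m}$ fraction of $x$, its run on $r_x$ is identical.

Any fixed output fails on all of $\mathcal X_+$ or on all of $\mathcal X_-$:

- We have $Q_x(s_0,1)=H/2\pm\kappa k$ on $\mathcal X_\pm$. A fixed estimate is therefore wrong by at least $\kappa k$ on one half.
- We have $V_\tau^\star(s_0)\ge H/2+\kappa k-\tau\log2\ge H/2+\kappa k/2$. On one half, a fixed policy takes the worse action at $s_0$ with probability at least $1/2$, so its value is at most $H/2$.

Since $\kappa k\ge c_1\alpha H/(2C_2)$, both errors exceed $cH$ for small $c$. The success probability for uniform $x$ is thus at most $1/2+Ne^{-m}$. Hence $N\ge e^m/6$, and $m=\Omega(n)$ completes the proof of Theorem 1. ∎

### 4.3 Analysis of the upper bounds

We bound expected query counts. Stopping a procedure at twenty times this bound adds at most $1/20$ to its failure probability.

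**Step 1: the exponent $d$.** Let $\eta=\epsilon/(4H)$. For every $f\in\mathcal F_\eta$, estimate $Q_\tau^{\pi_f}(s_0,a_0)$ within $\epsilon/2$ by rollouts, and return the largest estimate. By (3), the result is within $\epsilon$ of $Q_\tau^\star(s_0,a_0)$. There are at most $(12H^2/\epsilon)^d$ candidates, and each takes polynomially many queries (Appendix A).

**Step 2: reduction to a hitting probability.** For the other two exponents, run Algorithm 2 with
$$
\eta=\frac\epsilon{8H},\qquad j=\Big\lceil\log_2\frac{4H}\epsilon\Big\rceil,\qquad\Lambda=j\min\Big\{\lceil H\rceil\log|\mathcal A|,\ 2+\frac{7H}\tau\Big\},\qquad\zeta=\frac{\epsilon e^{-\Lambda}}{4H^2}.
$$
By Hoeffding's inequality, $\mathrm{poly}(d,H,1/\epsilon,\Lambda)e^\Lambda$ queries make all residual estimates accurate with probability $0.9$. The element of $\mathcal F_\eta$ nearest to $Q_\tau^\star$ has $\|e_f\|_\infty\le2\eta$, so it passes the test.

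Let $\mathcal B_f=\{(s,a):|e_f(s,a)|>4\eta\}$. With probability $0.9$, the drawn pairs meet every $\mathcal B_f$ whose visitation probability exceeds $\zeta$. On these two events, the set $\mathcal B_f$ of the returned function has visitation probability at most $\zeta$.

Regard discounting as termination with probability $1-\gamma$ after each step. Let $T$ be the first time that a pair in $\mathcal B_f$ is played. Let $q(\pi)=\mathbb P_\pi(T<\infty)$, starting from $(s_0,a_0)$. Then $q(\pi_{\rm u})\le H\zeta$.

Unroll the identity $f-Q_\tau^\star=e_f+\gamma P(V_f-V_\tau^\star)$ up to time $T$, using each side of (2). This gives
$$
|f-Q_\tau^\star|(s_0,a_0)\le4\eta H+H\max\{q(\pi_f),q(\pi_\tau^\star)\}. \tag{7}
$$

**Step 3: change of measure.** We claim that
$$
q(\pi)\le2^{-j}+e^\Lambda q(\pi_{\rm u})\qquad\text{for }\pi\in\{\pi_f,\pi_\tau^\star\}. \tag{8}
$$
This gives $q(\pi)\le\epsilon/(2H)$, so (7) proves Theorem 2.

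A trajectory survives $j\lceil H\rceil$ steps with probability at most $2^{-j}$. Up to that time, its likelihood ratio against $\pi_{\rm u}$ is at most $|\mathcal A|^{j\lceil H\rceil}$. This proves (8) when the first term attains the minimum in $\Lambda$.

For the second term, use $\tau\mathsf{KL}(\pi_f\|\pi_{\rm u})=\langle\pi_f,f\rangle-V_f$. Starting from any state $s$, and summing only until termination, we get
$$
\tau\,\mathbb E_{\pi_f}\sum_{t\le T}\mathsf{KL}\big(\pi_f(\cdot|s_t)\|\pi_{\rm u}\big)=\mathbb E_{\pi_f}\Big[\sum_{t<T}(r+e_f)(s_t,a_t)+f(s_T,a_T)\mathbf 1_{T<\infty}\Big]-V_f(s)\le3H .
$$
The same computation applies to $\pi_\tau^\star$, with $Q_\tau^\star$ in place of $f$ and the same $T$.

Let $\ell_t$ be the running log-likelihood ratio of $\pi$ against $\pi_{\rm u}$, stopped at $T$, and put $y=2+6H/\tau$. Under $\pi_{\rm u}$, the event $\{\sup_t\ell_t>y\}$ has probability at most $e^{-y}$. By the data-processing inequality, its probability under $\pi$ is at most $(3H/\tau+\log2)/y\le1/2$.

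This bound holds from every state, and each increment of $\ell_t$ is at most $H/\tau$. The strong Markov property gives
$$
\mathbb P_\pi\Big(\sup_t\ell_t>j(y+H/\tau)\Big)\le2^{-j}.
$$
Outside this event the likelihood ratio is at most $e^{j(2+7H/\tau)}$, which proves (8). ∎

### 4.4 Analysis of local quadratic convergence

Let $E_t=\|f^{(t)}-Q_\tau^\star\|_\infty$. The function $f^{(t+1)}-Q_\tau^\star$ is linear, so (3) and (4) give
$$
E_{t+1}\le2d\Big(\frac{HE_t^2}{2\tau}+\frac\epsilon{4d}\Big)=\frac{E_t^2}{\Delta_0}+\frac\epsilon2\le\max\Big\{\frac{2E_t^2}{\Delta_0},\ \epsilon\Big\}.
$$
The bound in Theorem 3 follows by induction. The query count follows from Appendix A.

In the episodic model, process the stages from last to first, with one spanner per stage. Rollouts use the softmax policies already computed for later stages. If the later estimates have error at most $\epsilon$, the same inequality bounds the current error by $\epsilon^2/\Delta_0+\epsilon/2\le\epsilon$. The last stage has no continuation error, which starts the induction. ∎

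## 5 Discussions

Under linear realizability, regularization makes small errors self-correcting. An episodic problem supplies small errors at its last stage. A discounted problem has no such stage, and Theorem 1 shows that obtaining them can take exponentially many queries. Several questions remain.

- *The dimension term.* The bounds in (1) differ by a factor $\log H$ when $d$ is the smallest parameter. We have not closed this gap or optimized the constants.
- *Computation.* The algorithms behind Theorem 2 enumerate a net. We do not know whether polynomial running time is possible throughout the regime of polynomial sample complexity.
- *Intermediate assumptions.* It would be useful to find the weakest addition to realizability that restores global convergence of regularized NPG.

## Appendix A Preliminaries

**Proof of (2) and (3).** The function $\mathsf{sm}_\tau$ is convex, and $\pi_f(\cdot|s)$ is a subgradient at $f(s,\cdot)$. This gives (2). Since $\tau\mathsf{KL}(\pi_f\|\pi_{\rm u})=\langle\pi_f,f\rangle-V_f$, we also have
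$$
V_\tau^\star-V_\tau^{\pi_f}=\big[V_\tau^\star-V_f-\langle\pi_f,Q_\tau^\star-f\rangle\big]+\langle\pi_f,Q_\tau^\star-Q_\tau^{\pi_f}\rangle .
$$
The bracket is at most $2\Delta$. For $\tau>0$, it equals
$$
\tau\log\mathbb E_{\pi_f}e^{(Q^\star_\tau-f)/\tau}-\mathbb E_{\pi_f}(Q_\tau^\star-f),
$$
which is at most $\Delta^2/(2\tau)$ by Hoeffding's lemma. Unrolling proves (3), in the discounted and the episodic model.

**Rollout estimates.** The penalty $\tau\mathsf{KL}(\pi_f\|\pi_{\rm u})$ is at most the oscillation of $f$, which is $O(H)$ in all our applications. Run $\pi_f$ from $(s,a)$ until a time $t$ drawn with probability $(1-\gamma)\gamma^t$. Return $H$ times the regularized reward at that time, omitting the penalty if $t=0$.

This is an unbiased estimate of $Q_\tau^{\pi_f}(s,a)$ with magnitude $O(H^2)$ and expected cost $H$. Hoeffding's inequality and a union bound give the polynomial costs used above. In the episodic model, use the total regularized return.

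## Appendix B Proof for key lemmas

### B.1 Proof of Lemma 1

We use the following results of Berinde et al. (2008). Call a bipartite graph with left degree $D$ a $(t,\varepsilon)$-expander if every set $J$ of at most $t$ left vertices has at least $(1-\varepsilon)D|J|$ neighbors.

- For fixed $\varepsilon$ and $1\le t\le n'/2$, there is such a graph with $n'$ left vertices, $D=O(\log(n'/t))$ and $O(t\log(n'/t))$ right vertices.
- If $\Phi$ is the adjacency matrix of a $(2t,\varepsilon)$-expander with $\varepsilon<1/2$, then $\Phi y=0$ and $|J|\le t$ imply $\|y_J\|_1\le\frac{2\varepsilon}{1-2\varepsilon}\|y\|_1$.

Apply these with $n'=n/2$, $t=\lfloor\alpha n\rfloor$ and $\varepsilon=1/34$. We obtain a zero-one matrix $\Phi$ with $O(\alpha n\log(1/\alpha))$ rows and $O(\log(1/\alpha))$ ones per column, such that
$$
\Phi y=0,\ |J|\le\alpha n\quad\Longrightarrow\quad\|y_J\|_1\le\|y\|_1/16. \tag{9}
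$$

**Selecting a fiber.** Let $k_0=\lfloor\rho n'/e\rfloor$, and consider the Boolean vectors of length $n'$ with $k_0$ ones. Each image $\Phi x$ is a nonnegative integer vector with sum $O(n\log(1/\alpha))$. The number of possible images is therefore $\exp(O(\alpha\log^2(1/\alpha))\,n)$.

Choose $\alpha$ so small that this number is at most $e^{k_0/2}$ and that $k_0\ge16\alpha n$. Some fiber $\mathcal X_0$ of $\Phi$ then contains at least an $e^{-k_0/2}$ fraction of these vectors. Identifying vectors with their supports, a uniform $x\in\mathcal X_0$ satisfies
$$
\mathbb P(J\subseteq x)\le e^{k_0/2}(\rho/e)^{|J|}. \tag{10}
$$

**Removing popular coordinates.** We use the maximal-set argument familiar from the sunflower literature (Alweiss et al., 2021). Let $T$ be a maximal set with $\mathbb P(T\subseteq x)\ge\rho^{|T|}$. It exists because the empty set qualifies. By (10), $|T|\le k_0/2$. Put
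$$
\mathcal X_1=\{x-\mathbf 1_T:\ x\in\mathcal X_0,\ T\subseteq x\}.
$$
Its elements have $k=k_0-|T|\ge8\alpha n$ ones. If a nonempty $J$ is disjoint from $T$, maximality gives $\mathbb P(J\subseteq x\mid T\subseteq x)\le\rho^{|J|}$. If $J$ meets $T$, no element of $\mathcal X_1$ contains it. Thus $\mathcal X_1$ has property 2.

**Controlling the span.** Fix $x\in\mathcal X_1$. Every $v\in\mathrm{span}\,\mathcal X_1$ has the form $tx+y$, with $\Phi y=0$ and $\sum_iy_i=0$. Hence $|t|k\le\|v\|_1$ and $\|y\|_1\le2\|v\|_1$. For $|J|\le\alpha n$, (9) gives
$$
\|v_J\|_1\le|t|\alpha n+\|y\|_1/16\le\|v\|_1/4 .
$$

Finally, let $\mathcal X_+=\mathcal X_1\times\{0\}$ and $\mathcal X_-=\{0\}\times\mathcal X_1$. Property 2 passes to their union by averaging. Property 3 follows by adding the inequalities for the two halves. ∎

### B.2 Proof of Lemma 2

Let $L$ be a standard logistic variable, so that $\mathrm{Var}\,L=\pi^2/3$ and $\mathbb E|L|<2$. For two actions,
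$$
h(z):=\mathsf{sm}_\tau(z,0)=\mathbb E(z+\tau L)^+-\tau\log2 .
$$

**Type A.** Let $b$ be independent of $\xi$, with density
$$
\psi(b)=\frac{1+\cos(\pi b/\sigma)}{2\sigma}\,\mathbf 1_{|b|\le\sigma}.
$$
This density has a Lipschitz derivative. The variable $\langle\xi,x\rangle$ has the law of a sum $\Sigma_M$ of $M=M(x)$ independent signs. So type A contributes $F(M)=\mathbb E\,h(g\Sigma_M+b)$, a function of $M$ alone.

Let $W,W'$ be independent, each with density $(1-|w|)^+$. For any $\chi$ with a Lipschitz derivative,
$$
\tfrac12\big(\chi(z+g)+\chi(z-g)\big)-\chi(z)=\tfrac{g^2}2\,\mathbb E\chi''(z+gW).
$$
Apply this to $z\mapsto\mathbb E(z+b)^+$, whose second derivative is $\psi$, and then to $\psi$. We get
$$
F(M+1)-F(M)=\tfrac{g^2}2\,\mathbb E\,\psi(g\Sigma_M+\tau L+gW),
$$
$$
F(M+2)-2F(M+1)+F(M)=\tfrac{g^4}4\,\mathbb E\,\psi''(g\Sigma_M+\tau L+gW+gW').
$$
In particular, all increments of $F$ lie in $[0,g^2/(2\sigma)]$.

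For $M\le m$, both random arguments have mean zero and variance below $5$. By Chebyshev's inequality, they exceed $\sigma/10$ in magnitude with probability at most $5\cdot10^{-4}$. Since $\cos(\pi/10)>0.95$, it follows that
$$
F(1)-F(0)\ge0.45\,g^2/\sigma
$$
and
$$
y_M:=2F(M)-F(M-1)-F(M+1)\in[0.9\,y_*,\ y_*]\quad(1\le M<m),\qquad y_*=\frac{\pi^2g^4}{8\sigma^3}.
$$

**Type B.** We cancel these second differences exactly. The centered second difference of $M\mapsto h(20(j-M))/20$ is
$$
B_{Mj}=\mathbb E\big(1-|j-M+\tau L/20|\big)^+ .
$$
These numbers are nonnegative and sum to $1$ over $j\in\mathbb Z$. Also $B_{MM}\ge0.9$. The matrix $B=(B_{Mj})_{1\le M,j<m}$ therefore satisfies $\|B-\mathrm{Id}\|_{\infty\to\infty}\le0.2$.

Consequently $Bw=y$ has a solution with $\|w\|_\infty\le1.25\,y_*$ and $\|w-y\|_\infty\le y_*/4$. All $w_j$ are thus positive, and $\sum_jw_j\le2g^2/\sigma^3$.

**The mixture.** Let $Z=1+\sum_jw_j/20\le1.01$. Choose type A with probability $1/Z$, and type B with index $j$ with probability $w_j/(20Z)$. Then
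$$
\mathbb E\,h(Y(x))=\frac1Z\Big(F(M)+\sum_j\frac{w_j}{20}\,h(20(j-M))\Big).
$$
The second differences of this function vanish at $1,\dots,m-1$, which proves (5).

Since $h$ is nondecreasing and $1$-Lipschitz, every increment has magnitude at most $g^2$. The first increment satisfies
$$
\beta\ge\frac{(0.45/\sigma-2/\sigma^3)\,g^2}{1.01}\ge\frac{g^2}{3\sigma}.
$$
For $M\le Km$, the two sides of (5) therefore differ by at most $2g^2Km=2K$.

Finally, type B has probability at most $g^2/20$ and magnitude at most $20Km$. Hence $\mathbb E|Y(x)|\le\sqrt K+\sigma+K\le\sigma+2K$. ∎

### B.3 Proof of Lemma 3

Let $E=\mathrm{span}\{x-x':x,x'\in\mathcal X\}$. The slopes of a function form a coset of $E^\perp$. Every $v\in E$ has $\sum_iv_i=0$ and satisfies Lemma 1(3). In both parts $\|u\|_2\le R$, so at most $4\alpha n/9$ coordinates have $|u_i|>U/2$.

**Part 1.** The optimality conditions for the quadratic program defining $u$ give a vector $v\in E$ such that $v-u$ lies in the normal cone of $[-U,U]^n$ at $u$. Thus $v_i=u_i$ when $|u_i|<U$, and $|v_i|\ge|u_i|$ for every $i$. It follows that
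$$
\|v\|_1\ge\|u\|_1\ge\|u\|_2^2/U\ge\alpha Un/36 .
$$

Let $J=\{i:v_i\ge\|v\|_1/(8n)\}$. The positive entries of $v$ sum to $\|v\|_1/2$, so $\|v_J\|_1\ge3\|v\|_1/8$. Lemma 1(3) forces $|J|>\alpha n$.

Remove the coordinates with $|u_i|>U/2$. At least $\alpha n/2$ coordinates of $J$ remain, and they satisfy $u_i=v_i\in[\alpha U/288,U/2]$. This interval is covered by at most $\log_2(288/\alpha)$ intervals $[\lambda,2\lambda]$ with $\lambda\ge\alpha U/288$. One of them contains at least $\alpha'n$ coordinates.

**Part 2.** We use a truncation step in the spirit of Lyubarskii and Vershynin (2010). Write $u=u^{\rm c}+y$, where $u^{\rm c}$ is $u$ clipped to $[-U/2,U/2]^n$. Then $\|y\|_\infty\le U/2$, and $y$ has at most $\alpha n$ nonzero entries. Duality and Lemma 1(3) give
$$
\min_{z\in E^\perp}\|y+z\|_\infty=\max_{v\in E,\ \|v\|_1\le1}\langle v,y\rangle\le U/8 .
$$
So $f$ has a slope $u'$ with $\|u'\|_\infty\le5U/8$, and hence $\|u'\|_2\le3R/\sqrt\alpha$.

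Put $\vartheta=t\sqrt\alpha/6$. The slope $(1-\vartheta)u+\vartheta u'$ has supremum norm at most $(1-t\sqrt\alpha/16)U$ and Euclidean norm at most $(1-t/2)R$. This proves the claim. ∎

## Appendix C Proof for the unregularized case (Corollary 1)

**Part 1.** In Lemma 2, replace $b$ by its unbiased random rounding to the two neighboring points of $g\mathbb Z$. For $z\in g\mathbb Z$, the map $b\mapsto(z+b)^+$ is linear between grid points. At $\tau=0$, rounding therefore leaves $F$ unchanged. It increases the bound on $|b|$ by at most $1$.

Every type A function now takes values in $g\mathbb Z$, and every type B function takes integer values. Each nonzero action gap is thus at least $\kappa g=\Omega(H/n^{3/2})$. Take $n$ to be a sufficiently small multiple of $\min\{d,H^{2/3}\}$ and repeat Steps 3 and 4 of Section 4.2.

**Part 2.** Use the same states at stages $t=0,\dots,H-1$, with $p=1$ and $\kappa=1/(2C_2)$. For an action associated with $f\in\mathcal Q$, set
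$$
Q_{x,t}(s,a)=\frac{H-t}2+\kappa(1-\delta)^tf(x).
$$
The maximum is positively homogeneous. Hence these functions satisfy the Bellman equations for the rewards $\frac12+\kappa(1-\delta)^{t+1}D_f(x)\in[0,1]$ at stages $t<H-1$, and $Q_{x,H-1}$ at the last stage.

Take $n$ to be a sufficiently small multiple of $\min\{d,\sqrt H\}$. Since $\|f\|_\infty=O(n)$ and $\delta=c_1/n$, every last-stage mean reward is within $e^{-m}$ of $1/2$. Make these rewards Bernoulli, and couple them with fair coins in the reference run of Step 4.

For uniform $x$, each query then breaks the coupling with probability at most $e^{-m}$. The initial action values are $H/2\pm\kappa k$, and $\kappa k>2$ for large $n$. Step 4 again gives $N\ge e^m/6$. ∎
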